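\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Un}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{A round-robin proof of the feasibility cuts for mobile medical units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"using, Comis, Schmidt, and Streicher plan the operation of mobile medical
units by a Benders decomposition. Their exact methods rest on one theorem:
the steerable patients can be assigned if and only if no set of demand origins
needs more than the residual capacity within its reach. We give a short,
self-contained proof. Origins with unmet demand send requests to their
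facilities in cyclic order, and each facility keeps the most recent requests
that fit. If this process stops, it has found an integral assignment. If not,
the origins that send infinitely often violate the condition. The argument
uses no flows, alternating paths, uncrossing, prices, or induction on the
instance. We then derive the robust and session-specific versions of the
theorem without total unimodularity or strong duality.
\end{abstract}

\begin{keyword}
mobile medical units \sep Benders decomposition \sep supply--demand theorem
\sep Hall's theorem \sep robust optimization
\MSC[2010] 05C70 \sep 90B80 \sep 90C10
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Where practices are far apart, mobile medical units (MMUs) can bring primary
care closer to patients. A planner has to choose the sites of these vehicles
and the number of weekly sessions at each site. Walk-in patients go to the
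nearest operating facility, so their demand is \emph{unsteerable}. Patients
who book an appointment can be sent to any facility they find acceptable, so
their demand is \emph{steerable}.

B\"using et al.~\cite{BCSS} model this task as the strategic planning problem
for MMUs (SPMMU). Their central result, Theorem~10, replaces the assignment of
steerable patients by one inequality for each set of demand origins. We regard
it as the main theorem of their paper, because the deterministic, robust, and
session-specific Benders formulations are all deduced from it. Its proof
establishes total unimodularity, passes to a linear relaxation, builds a flow
network, and applies the max-flow min-cut theorem. Result numbers
of~\cite{BCSS} refer to the arXiv version.

\paragraph{Contribution}
We prove this theorem at full strength from the definitions, using two rules
and one count (Theorem~\ref{thm:main}). The proof treats integer demands and
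capacities directly and invokes no other result. The integrality of the
subproblem, which is an input to the original proof, becomes a corollary. For
completeness, we also give short proofs of the correctness of the robust
formulations and of the NP-completeness of the budgeted separation problem.

\paragraph{Outline}
Section~\ref{sec:lit} discusses earlier proofs and the ideas we borrow.
Section~\ref{sec:det} contains the model and the proof of the main theorem.
Sections~\ref{sec:rob} and~\ref{sec:sessions} treat uncertain demands and
individual sessions. Section~\ref{sec:concl} compares the proofs.

\section{Literature review}
\label{sec:lit}

The proof in~\cite{BCSS} extends a flow argument of Krumke et
al.~\cite[Lemma~4]{KSS}. Once the walk-ins are subtracted from the capacities,
the statement is the integral bipartite case of the supply--demand theorem of
Gale~\cite{Gale}. For unit demands and capacities it is the marriage theorem
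of Hall~\cite{Hall}; see Cameron~\cite{Cameron} for a survey. Citing either
theorem would only move the difficulty elsewhere. The appropriate benchmarks
are therefore their short self-contained proofs.

Halmos and Vaughan~\cite{HV} use induction and distinguish whether some
nonempty proper subset satisfies Hall's condition with equality.
Rado~\cite{Rado} deletes edges while preserving the condition, which he
justifies by an inequality for the union and intersection of two violating
sets. Jiang and Nipkow~\cite{JN} formalize both proofs. A third approach
augments a partial assignment along alternating paths and obtains a violating
set by reachability, as in Ford and Fulkerson~\cite{FF}. Gonczarowski and
Tennenholtz~\cite{GT} derive the fractional marriage theorem from equilibria
of resource selection games; integrality then requires a further step.

The work closest to ours is the termination proof for the auction algorithm of
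Bertsekas~\cite{B88,B92}. It shows that, in an endless auction, the persons
who bid infinitely often outnumber the objects acceptable to them. Our choice
of the violating set and the closing count are taken from that proof. The
auction needs prices, a bidding rule with positive increments, and a
divergence argument to show that all these objects keep receiving bids. In our
process this holds by definition.

Tentatively accepted requests are familiar from Gale and Shapley~\cite{GS},
and each of our two rules is known as a heuristic for cuckoo hashing.
Kuszmaul~\cite{Kuszmaul} studies \emph{queue-kicking}, in which a bin evicts
its oldest item, and \emph{rattle-kicking}, in which an item cycles through
its bins under a different eviction rule. What we add is the observation that
the two rules together make prices unnecessary and prove the capacitated
theorem outright. We are not aware of an earlier proof in this form.

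\section{Problem formulation and feasibility cuts}
\label{sec:det}

We use the model of~\cite{BCSS}. Throughout, $\N=\{0,1,2,\dots\}$, and
$a(S)=\sum_{i\in S}a_i$ for a vector $a$ and an index set $S$.

An instance has finite sets $V$ of demand origins, $L$ of MMU sites, and $P$
of practices. The elements of $K=L\cup P$ are the \emph{facilities}. Origin
$v$ has steerable demand $d_v\in\N$, unsteerable demand $u_v\in\N$, and a
consideration set $N(v)\subseteq K$. This set is linearly ordered by $\prec_v$
according to distance, with ties broken in a fixed way. We write
$N(k)=\{v\in V: k\in N(v)\}$ and $N(U)=\bigcup_{v\in U}N(v)$.

Site $\ell$ has setup cost $c_\ell\in\N$ and admits at most $b_\ell\in\N$
sessions. A session costs $\hat c\in\N$ and treats $\hat b\in\N$ patients, and
practice $p$ treats $\bar b_p\in\N$ patients. If $x_\ell$ sessions are held at
site $\ell$, the capacities are thus
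\[
C_\ell=\hat b\,x_\ell\quad(\ell\in L),\qquad C_p=\bar b_p\quad(p\in P).
\]

\begin{definition}
A \emph{plan} is a vector $x\in\N^L$ with $x\le b$. Its cost is
$\sum_{\ell:x_\ell>0}(c_\ell+\hat c\,x_\ell)$. The practices and the sites
with $x_\ell>0$ are \emph{operating}. The plan is \emph{feasible} if every
$N(v)$ contains an operating facility and the following can be done within the
capacities: each $u_v$ is placed at the first operating facility of $N(v)$,
and each $d_v$ is split integrally over $N(v)$. The SPMMU asks for a cheapest
feasible plan.
\end{definition}

The first stage of the decomposition has binary setup variables $y_\ell$,
session variables $x_\ell\in\N$, and binary variables $w_{vk}$ that route the
walk-ins. With the constants $y_p=1$ for $p\in P$, its constraints are
\begin{subequations}\label{eq:first}
\begin{align}
&x_\ell\le b_\ell\,y_\ell &&\forall \ell\in L,\label{eq:firsta}\\
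&\sum_{k\in N(v)}w_{vk}\ge1 &&\forall v\in V,\label{eq:firstb}\\
&y_k-\sum_{j\prec_v k}w_{vj}\le w_{vk}\le y_k
  &&\forall v\in V,\ k\in N(v).\label{eq:firstc}
\end{align}
\end{subequations}
For fixed $(y,x,w)$, the \emph{residual capacity} of facility $k$ is the
integer
\[
\gamma_k=C_k-\sum_{v\in N(k)}u_v\,w_{vk}.
\]
The \emph{Benders subproblem} (SP) asks for numbers $z_{vk}\in\N$, where
$v\in V$ and $k\in N(v)$, such that
\begin{subequations}
\begin{align}
\sum_{k\in N(v)}z_{vk}&\ge d_v &&\forall v\in V,\label{eq:demand}\\
\sum_{v\in N(k)}z_{vk}&\le\gamma_k &&\forall k\in K.\label{eq:cap}
\end{align}
\end{subequations}
The following is the standing assumption of~\cite{BCSS}, where it is enforced
by additional first-stage constraints.

\begin{assumption}\label{ass}
We have $\gamma_k\ge0$ for all $k\in K$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~10]{BCSS}}]\label{thm:main}
Under Assumption~\ref{ass}, \textup{(SP)} is feasible if and only if
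\begin{equation}\label{eq:cuts}
d(U)+\sum_{k\in N(U)}\sum_{v\in N(k)}u_v\,w_{vk}\le C(N(U))
\qquad\forall U\subseteq V,
\end{equation}
that is, if and only if $d(U)\le\gamma(N(U))$ for all $U\subseteq V$.
\end{theorem}

\begin{proof}
Every solution $z$ satisfies
$d(U)\le\sum_{v\in U}\sum_{k\in N(v)}z_{vk}\le\gamma(N(U))$.

Conversely, assume~\eqref{eq:cuts}. In particular, $N(v)\ne\emptyset$ whenever
$d_v>0$. Let the origins send requests, one at a time, under two rules.
\begin{enumerate}
\item[(R1)] Origin $v$ addresses its successive requests to the facilities of
$N(v)$ in cyclic order.
\item[(R2)] Facility $k$ keeps only the last $\gamma_k$ requests it has
received, or all of them if there are fewer.
\end{enumerate}
Let $z_{vk}$ be the number of requests from $v$ that $k$ currently keeps, and
call $v$ \emph{short} if $\sum_k z_{vk}<d_v$. Start without requests and, as
long as there is a short origin, let one such origin send its next request.
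At all times \eqref{eq:cap} holds by (R2), and $\sum_k z_{vk}\le d_v$ because
only short origins send. If the process stops, then $z$ solves (SP).

Otherwise, let $U\neq\emptyset$ be the set of origins that send infinitely
often. By (R1), each $k\in N(U)$ receives infinitely many requests, and only
finitely many of them come from outside $U$. By (R2), from some time on every
$k\in N(U)$ therefore keeps exactly $\gamma_k$ requests, all from $U$. At a
later moment when a member of $U$ is about to send, and hence is short, we get
\[
\gamma(N(U))=\sum_{v\in U}\sum_{k\in N(v)}z_{vk}<d(U),
\]
contrary to~\eqref{eq:cuts}.
\end{proof}

The integrality statement \cite[Corollary~8]{BCSS} follows at once, and
Assumption~\ref{ass} can be made part of the criterion.

\begin{corollary}\label{cor:int}
Without Assumption~\ref{ass}, the following are equivalent:
\textup{(a)}~\textup{(SP)} is feasible;
\textup{(b)}~its linear relaxation is feasible;
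\textup{(c)}~$\gamma\ge0$ and \eqref{eq:cuts} holds.
\end{corollary}

\begin{proof}
Clearly (a) implies (b). A real solution $z\ge0$ gives $\gamma\ge0$
by~\eqref{eq:cap}, and it gives~\eqref{eq:cuts} by the first line of the
preceding proof. So (b) implies (c). Finally, (c) implies (a) by
Theorem~\ref{thm:main}.
\end{proof}

\section{Extension to uncertain demands}
\label{sec:rob}

We now replace $(d,u)$ by a \emph{scenario} $(\xi,\eta)\in\Un_1\times\Un_2$,
where $\Un_1,\Un_2\subseteq\N^V$ are finite and nonempty. Origins that have no
demand in any scenario are deleted beforehand; see~\ref{app}.

\begin{definition}
A plan is \emph{robust feasible} if it is feasible in every scenario. The
rSPMMU asks for a cheapest such plan. A program is a \emph{formulation} of the
rSPMMU if every robust feasible plan $x$ extends to a solution of the same
cost, and the $x$-part of every solution is a robust feasible plan of no
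greater cost.
\end{definition}

For $S\subseteq K$, the largest walk-in load that $w$ places on $S$ is
\[
\Phi(S)=\max_{\eta\in\Un_2}\sum_{v\in V}w_v(S)\,\eta_v,
\qquad\text{where}\quad w_v(S)=\sum_{k\in S\cap N(v)}w_{vk}.
\]
The program (Rob-B) of~\cite{BCSS} minimizes
$\sum_{\ell\in L}(c_\ell\,y_\ell+\hat c\,x_\ell)$ subject to~\eqref{eq:first}
and
\begin{subequations}\label{eq:rob}
\begin{align}
\max_{\xi\in\Un_1}\xi(U)+\Phi(N(U))&\le C(N(U))
  &&\forall U\subseteq V,\label{eq:roba}\\
\Phi(\{k\})&\le C_k &&\forall k\in K.\label{eq:robb}
\end{align}
\end{subequations}
Constraints~\eqref{eq:robb} enforce Assumption~\ref{ass}, as in
\cite[Appendix~B]{BCSS}.

\begin{theorem}[{\cite[Theorem~15]{BCSS}}]\label{thm:rob}
\textup{(Rob-B)} is a formulation of the \textup{rSPMMU}.
\end{theorem}

\begin{proof}
Since $\xi$ and $\eta$ vary independently, \eqref{eq:rob} says exactly that
condition~(c) of Corollary~\ref{cor:int} holds in every scenario. This is
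equivalent to the feasibility of (SP) in every scenario. It remains to check
that \eqref{eq:first} routes the walk-ins correctly, which is done in
Lemma~\ref{lem:first} in~\ref{app}.
\end{proof}

A single scenario gives the deterministic formulation
\cite[Corollary~11]{BCSS}. For the interval sets given by
$\alpha\le\xi\le\beta$ and $\sigma\le\eta\le\tau$, with bounds in $\N^V$, the
maxima are attained at $\xi=\beta$ and $\eta=\tau$, so~\eqref{eq:rob} is
linear.

The \emph{budgeted} sets additionally require $\xi(V)\le\Gamma_1$ and
$\eta(V)\le\Gamma_2$ for integers $\Gamma_1\ge\alpha(V)$ and
$\Gamma_2\ge\sigma(V)$. As observed in~\cite{KSS,BCSS}, every $W\subseteq V$
then satisfies
\begin{equation}\label{eq:max}
\begin{aligned}
\max_{\xi\in\Un_1}\xi(W)&=\min\{\beta(W),\ \Gamma_1-\alpha(V\setminus W)\},\\
\max_{\eta\in\Un_2}\eta(W)&=\min\{\tau(W),\ \Gamma_2-\sigma(V\setminus W)\}.
\end{aligned}
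\end{equation}
Indeed, both entries of each minimum are upper bounds. One of them is reached
by starting from the lower bounds and raising coordinates in $W$ by one for as
long as possible.

The linear formulation (Rob$\Gamma$-B) of~\cite{BCSS}, built in the manner of
Bertsimas and Sim~\cite{BS}, substitutes the first line of~\eqref{eq:max}
into~\eqref{eq:roba}. It also replaces each occurrence of a term $\Phi(S)$
in~\eqref{eq:rob} by
\[
D=\sum_{v\in V}(\tau_v\varepsilon_v-\sigma_v\kappa_v)+\Gamma_2\,\rho .
\]
Each occurrence has its own variables $\varepsilon,\kappa,\rho\ge0$, subject
to $\varepsilon_v-\kappa_v+\rho\ge w_v(S)$ for all $v\in V$. Two explicit
choices of these variables suffice to prove correctness.

\begin{corollary}
\textup{(Rob$\Gamma$-B)} is a formulation of the \textup{rSPMMU} with budgeted
uncertainty sets.
\end{corollary}

\begin{proof}
For $\eta\in\Un_2$ we have
$\sum_v w_v(S)\eta_v\le\sum_v(\varepsilon_v-\kappa_v+\rho)\eta_v\le D$.
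Hence $\Phi(S)\le D$, and every solution of (Rob$\Gamma$-B) yields one of
(Rob-B).

Conversely, extend a robust feasible plan to a solution of (Rob-B) as in
Lemma~\ref{lem:first}(i). Then $(w_v(S))_{v\in V}$ is the indicator vector
$\chi$ of a set $W\subseteq V$. The choices
$(\varepsilon,\kappa,\rho)=(\chi,0,0)$ and $(0,\mathbf 1-\chi,1)$ are both
admissible. They give $D=\tau(W)$ and $D=\Gamma_2-\sigma(V\setminus W)$,
respectively. By~\eqref{eq:max}, the smaller value equals $\Phi(S)$.
\end{proof}

The \emph{separation problem} asks whether a given $(y,x,w)$
violates~\eqref{eq:roba} for some $U$. The reduction below is the one
of~\cite{BCSS}, which builds on~\cite{KSS}. We only shorten its verification
to one identity.

\begin{theorem}[{\cite[Theorem~17]{BCSS}}]
For budgeted uncertainty sets, the separation problem is NP-complete.
\end{theorem}

\begin{proof}
Given $U$, each maximum in~\eqref{eq:roba} is found by starting from the lower
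bounds and spending the budget in order of decreasing coefficients. So the
problem is in NP.

It is NP-complete to decide, for positive integers $a_1,\dots,a_n$ and
$B\le\sum_i a_i$, whether $a(U)=B$ for some
$U\subseteq\{1,\dots,n\}$~\cite{GJ}. Take $V=\{1,\dots,n\}$, no sites, and
practices $p_0,p_1,\dots,p_n$ with capacities $B-1,a_1,\dots,a_n$. Set
$N(i)=\{p_0,p_i\}$, $\beta=2a$, $\Gamma_1=2B$, $\alpha=\sigma=\tau=0$, and
$\Gamma_2=0$. There are no walk-ins, so $w$ is irrelevant. The empty set
neither violates~\eqref{eq:roba} nor has sum $B$. For $U\ne\emptyset$, the
left side of~\eqref{eq:roba} minus the right side is
\[
\min\{2a(U),2B\}-\bigl(a(U)+B-1\bigr)=1-|a(U)-B|,
\]
which is positive exactly when $a(U)=B$.
\end{proof}

\section{Extension to individual sessions}
\label{sec:sessions}

In the session-specific model of~\cite{BCSS}, the origins form the set
$\boldsymbol V=V\times\mathcal T$ and the facilities form the set
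$\boldsymbol K=K\times\mathcal T$, where $\mathcal T$ is a finite set of
sessions. Each $v\in\boldsymbol V$ has a consideration set $N^d(v)$ for
steerable demand and another one, $N^u(v)$, for walk-ins. The residual
capacities are
\[
\gamma_k=C_k-\sum_{v:\,k\in N^u(v)}u_v\,w_{vk}\qquad(k\in\boldsymbol K),
\]
and the assignment constraints are \eqref{eq:demand}--\eqref{eq:cap} with
$N^d$ in place of $N$.

\begin{theorem}[{\cite[Theorem~24]{BCSS}}]
If $\gamma\ge0$, the session-specific assignment constraints have a solution
in nonnegative integers if and only if $d(U)\le\gamma(N^d(U))$ for all
$U\subseteq\boldsymbol V$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses nothing about the $\gamma_k$ except
that they are nonnegative integers. Apply it to $\boldsymbol V$,
$\boldsymbol K$, and $N^d$.
\end{proof}

\section{Discussion and conclusion}
\label{sec:concl}

Table~\ref{tab} lists what the proofs discussed above must establish to show
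that the cuts are sufficient. The proofs of Halmos and Vaughan, Rado, and
Bertsekas are stated for unit data. For Theorem~\ref{thm:main} they must also
be adapted to multiplicities, for example by splitting origins and facilities
into copies and transferring the condition to the copies.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{.29\textwidth}p{.66\textwidth}@{}}
\toprule
Proof & Steps\\
\midrule
B\"using et al.~\cite{BCSS} & total unimodularity; equivalence with a flow
problem; the max-flow min-cut theorem; analysis of the finite cuts\\
\addlinespace
Halmos--Vaughan~\cite{HV} & induction; two cases; Hall's condition for three
smaller instances\\
\addlinespace
Rado~\cite{Rado} & descent on the edges; uncrossing of two violating sets; the
case in which no edge can be deleted\\
\addlinespace
Augmenting paths~\cite{FF} & a maximum partial assignment; exchange along a
path; closure of the reachable set; a count\\
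\addlinespace
Auction~\cite{B88,B92} & a bidding process with price updates; divergence of
prices; closure of the set of objects with divergent price; a count\\
\addlinespace
This paper & a request process; a count\\
\bottomrule
\end{tabular}
\caption{Ingredients of the sufficiency proofs.}
\label{tab}
\end{table}

The saving arises because each fact needed for the count is supplied by one
rule. By (R1), the origins that never stop sending reach all of their
facilities. By (R2), they eventually displace everybody else there. The
instance is never modified, and no measure of progress is required.

For the same reason, the proof makes no claim about efficiency. The process
moves one request at a time and does not stop on infeasible instances, so a
minimum cut computation remains the appropriate way to
separate~\eqref{eq:cuts} in practice.

\appendix
\section{Correctness of the first-stage constraints}
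\label{app}

The following lemma corresponds to \cite[Appendix~A]{BCSS}. It is not needed
for Theorem~\ref{thm:main}. Call $(y,x,w)$ \emph{valid} if it
satisfies~\eqref{eq:first} and (SP) is feasible in every scenario.

\begin{lemma}\label{lem:first}
\textup{(i)} Every robust feasible plan $x$ extends to a valid triple of the
same cost with $\sum_k w_{vk}=1$ for all $v\in V$.
\textup{(ii)} If $(y,x,w)$ is valid, then $x$ is a robust feasible plan of no
greater cost.
\end{lemma}

\begin{proof}
(i) Let $y$ indicate the operating facilities, and let $w_{vk}=1$ exactly for
the first operating facility $k$ of $N(v)$. If $k\in N(v)$ and $y_k=1$, then
$w_{vk}+\sum_{j\prec_v k}w_{vj}=1$, which gives the left inequality
of~\eqref{eq:firstc}. The rest of~\eqref{eq:first}, the equality of costs, and
the feasibility of (SP) are immediate from the definitions.

(ii) By~\eqref{eq:firsta}, we have $x\le b$ and every operating facility $k$
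has $y_k=1$. So $x$ is a plan of no greater cost. By \eqref{eq:firstb}
and~\eqref{eq:firstc}, each $N(v)$ has a first element $k_v$ with $y_{k_v}=1$.
All $j\prec_v k_v$ have $w_{vj}=0$, and hence $w_{vk_v}=1$.

Fix a scenario $(\xi,\eta)$ and a solution $z$ of (SP), lowered so that
\eqref{eq:demand} holds with equality. If $\eta_v>0$, then \eqref{eq:cap}
gives $C_{k_v}\ge\eta_v>0$. Thus $k_v$ is operating, and it is the first
operating facility of $N(v)$. The true walk-in load of each facility $k$ is
therefore at most $\sum_v\eta_v w_{vk}$, and $z$ fits into the remaining
capacity. Finally, every origin has positive demand in some scenario, so its
consideration set contains a facility of positive capacity, which is
operating.
\end{proof}

Origins without any demand must be deleted because of the model itself. With
one such origin, one site, no practice, and $c_\ell=\hat c=1$, constraints
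\eqref{eq:firstb} and~\eqref{eq:firstc} make the optimal value of the program
equal to~$1$, although no plan has cost~$1$.

\end{document}
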